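\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\SNM}[2]{#1\text{-SNM-}#2}
\newcommand{\Promo}{\textsc{Promotion}}
\newcommand{\Reserve}{\textsc{ReserveMatch}}
\newcommand{\Ambush}{\textsc{Ambush}}
\newcommand{\E}{\mathbb{E}}

\title{On Collusion in Elimination Tournaments:\\ How Many Losses Must a Team Survive?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organizer must choose a winner among $n$ teams. She may schedule matches adaptively and use randomness, but a team is eliminated by its $\ell$-th loss, and a team that beats all others must win. How much winning probability can $k\le n$ teams gain by fixing the matches among themselves, if the organizer uses the best possible format? We give three answers for large $k$. First, for every fixed $m\ge2$, if $\ell=\omega(k^{1/m})$ and $\ell=o(k^{1/(m-1)})$, then the optimal worst-case gain tends to exactly $2m/(2m+1)$. Second, for all $2\le\ell\le k$ it is $1-\Theta\big((\log\ell+\log\log k)/\log k\big)$. Thus it stays bounded away from $1$ if and only if $\ell=k^{\Omega(1)}$. For $\ell$ at most polylogarithmic in $k$, a simple monotone double-elimination format attains this order. Third, for single elimination the optimal gain is $1-(\log k)^{-\Theta(1)}$, with an exponent that we do not determine.
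\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ teams enter a competition, and that a complete directed graph $T$ records who would beat whom. The organizer learns about $T$ by scheduling matches, and eventually names a winner, possibly at random. She would like her format to have the following properties.
\begin{enumerate}
\item\label{p1} A team that beats all others wins with probability $1$. The format is then \emph{Condorcet-consistent} (CC).
\item\label{p2} No team improves its own chances by throwing a match. The format is then \emph{monotone}.
\item\label{p3} No set of at most $k$ teams raises its joint winning probability by more than $\alpha$ by fixing the matches within the set. The format is then $\SNM{k}{\alpha}$.
\item\label{p4} A team that has lost $\ell$ matches leaves the competition. We then speak of an \emph{$\ell$-elimination format}.
\end{enumerate}

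Property~\ref{p4} describes how competitions are commonly run. A knockout cup has $\ell=1$, a double-elimination bracket has $\ell=2$, and a group stage or Swiss system has $\ell$ about as large as its number of rounds. Taking $\ell=n$ allows a round robin, and hence every tournament rule.

Against pairs, Property~\ref{p4} costs nothing. Schneider, Schvartzman and Weinberg~\cite{SSW} proved that a randomly seeded single-elimination bracket is $\SNM{2}{1/3}$, and that no CC rule is better. For large coalitions the known results leave a wide gap. Schvartzman, Weinberg, Zlatin and Zuo~\cite{SWZZ} gave a CC rule that is $\SNM{k}{2/3}$ for all $k$, but it solves a linear program on the full round robin. Mik\v{s}an\'{i}k, Schvartzman and Soukup~\cite{MSS} returned to brackets. They analyzed a monotone $d$-ary bracket with groups of size $d\ge k$, and their bound, at the best $d$, is $\alpha=1-\Theta(1/k^2)$.

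This raises the question of whether large groups are needed, or whether a better designed bracket could resist large coalitions as well as a round robin does. We study it for all elimination formats at once. Let $\alpha_n(k,\ell)$ be the infimum of those $\alpha$ for which some $\ell$-elimination format on $n$ teams is CC and $\SNM{k}{\alpha}$. Schedules may be adaptive and unbalanced, and the winner may be any team that has not been eliminated.

Our first result finds the exact limit when $\ell$ is polynomial in $k$, away from a sequence of thresholds.

\begin{theorem}\label{thm:exact}
For every integer $m\ge1$ and every $\varepsilon>0$ there is a constant $C$ such that the following hold for all $n\ge k\ge2$ and $\ell\ge1$.
\begin{enumerate}[(a)]
\item If $\ell^m\ge Ck$, then $\alpha_n(k,\ell)\le\frac{2m}{2m+1}+\varepsilon$. This is witnessed by an explicit format that plays at most $2n+Ck$ matches.
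\item If $k\ge C\ell^{m-1}$, then $\alpha_n(k,\ell)\ge\frac{2m}{2m+1}-\varepsilon$.
\end{enumerate}
\end{theorem}

The step $m=1$ has the value $2/3$ of~\cite{SWZZ}. Our interest is in what elimination does to this value. The optimum jumps to $4/5$ once $\ell=o(k)$, stays there until $\ell$ reaches order $\sqrt k$, jumps to $6/7$, and so on. Each jump is located up to a constant factor in $\ell$. We do not claim that the formats in part (a) are monotone.

Our second result finds the order of $1-\alpha_n(k,\ell)$ in the whole range from double elimination upward.

\begin{theorem}\label{thm:order}
There are absolute constants $c,C>0$ such that for all $n\ge k\ge16$ and $2\le\ell\le k$,
\[
c\,\frac{\ln\ell+\ln\ln k}{\ln k}\ \le\ 1-\alpha_n(k,\ell)\ \le\ C\,\frac{\ln\ell+\ln\ln k}{\ln k}.
\]
The right inequality also holds for $\ell=1$. For $\ell=2$, the left inequality is witnessed by an explicit monotone format that plays fewer than $2n$ matches.
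\end{theorem}

So in every CC format with $\ell=k^{o(1)}$ there is a tournament in which $k$ teams can raise their chances from $o(1)$ to $1-o(1)$. On the positive side, two lives per team suffice to improve the margin $\Theta(1/k^2)$ of~\cite{MSS} to $\Theta(\log\log k/\log k)$ while keeping monotonicity.

Our last result concerns pure knockouts. Here every team but one must lose, so the organizer cannot settle the title by a lottery among survivors.

\begin{theorem}\label{thm:single}
There are absolute constants $c,C>0$ such that for all $n\ge k\ge16$ there is an explicit single-elimination format that is CC, monotone and $\SNM{k}{\alpha}$ with $\alpha=1-c(\ln k)^{-C}$.
\end{theorem}

Together with Theorem~\ref{thm:order}, this gives $1-\alpha_n(k,1)=(\log k)^{-\Theta(1)}$ as $k\to\infty$. The format is adaptive, and our exponent $C$ is very large.

\subsection{Related Work}

Collusion in randomized tournament rules was first studied by Altman and Kleinberg~\cite{AK}. For unrestricted CC rules, \cite{SSW} prove $\alpha\ge(k-1)/(2k-1)$, and \cite{SWZZ} prove $\alpha>1/2$ for large $k$. For $k=3$, Dinev and Weinberg~\cite{DinevW} obtain $31/60$ for the Randomized Death Match of Ding and Weinberg~\cite{DingW}, and \cite{MSS} obtain $1/2$. Recent work treats stronger incentive notions for pairs~\cite{PSX,DLW}. A separate literature studies the computational problem of making a chosen team win a given single- or double-elimination bracket~\cite{RW,CMZ}. We know of no earlier work on the optimal manipulability as a function of $\ell$.

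We borrow several ideas. The mixing argument in Lemma~\ref{lem:nominee} is from~\cite{SWZZ}. Random qualifying pods come from the reduction in~\cite{MSS}. The ratings in Section~\ref{sec:promo} are a form of the INF bandit algorithm of Audibert and Bubeck~\cite{AB}; see~\cite{DHSSZ} for the use of competing bandit algorithms to find an equilibrium of a tournament game. The hidden string in Section~\ref{sec:lower} is in the spirit of fingerprinting arguments~\cite{BUV}. Random winner-stays sequences, used in Section~\ref{sec:single}, were studied in~\cite{FPS}. All proofs below are self-contained.

\section{Notation}\label{sec:notation}

A \emph{tournament} $T$ orients every pair of teams in $[n]$ from winner to loser. Let $\delta^-(i,T)$ be the set of teams that beat $i$, and put $N_T(i)=\{i\}\cup\delta^-(i,T)$. We omit $T$ when it is clear. Team $i$ is a \emph{Condorcet-winner} if $N(i)=\{i\}$. A \emph{rule} $r$ assigns to each $T$ a distribution $r(T)$ over teams, and $r_S(T)=\sum_{i\in S}r_i(T)$.

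\begin{definition}
A rule is \emph{CC} if $r_i(T)=1$ whenever $i$ is a Condorcet-winner of $T$. It is \emph{monotone} if $r_i(T)\ge r_i(T')$ whenever $T$ arises from $T'$ by turning some losses of $i$ into wins.
\end{definition}

\begin{definition}
Tournaments are \emph{$S$-adjacent} if they differ only on pairs inside $S$. A rule is $\SNM{k}{\alpha}$ if $r_S(T')-r_S(T)\le\alpha$ whenever $|S|\le k$ and $T,T'$ are $S$-adjacent.
\end{definition}

The coalition $N_T(i)$ can make $i$ a Condorcet-winner. Hence a CC and $\SNM{k}{\alpha}$ rule satisfies
\begin{equation}\label{eq:basic}
r_{N_T(i)}(T)\ge1-\alpha\qquad\text{whenever }|N_T(i)|\le k.
\end{equation}

\begin{definition}
An \emph{$\ell$-elimination format} is a randomized algorithm that repeatedly chooses two teams that have not yet met, each with fewer than $\ell$ losses so far, and learns the outcome of their match in $T$. It finally names a team with fewer than $\ell$ losses. We identify a format with the rule given by the distribution of this team.
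\end{definition}

An $\ell$-elimination format is also an $(\ell+1)$-elimination format. A list of teams plays \emph{winner-stays} if the first two meet, the winner meets the third, and so on.

Our formats let some teams play many matches, and this cannot be avoided. Suppose that $n>k$ and that no team ever plays more than $M$ matches in a CC format. Let $y$ beat everyone, and let a set $S$ of $k$ other teams beat everyone outside $S\cup\{y\}$. Some $i\in S$ meets $y$ with probability at most $M/k$. After reversing that one outcome, $y$ still wins with probability at least $1-M/k$, although $S$ can make $i$ a Condorcet-winner. So $\alpha\ge1-M/k$.

\section{Analysis for the \Promo{} Rule}\label{sec:promo}

We first reduce the design problem to an approximate version of~\eqref{eq:basic}. A \emph{nomination procedure} plays some matches, ends with at most one unbeaten team, and outputs a team $z$, the \emph{nominee}. It is \emph{$(k,h)$-hitting} if $\Pr[z\in N_T(i)]\ge h$ for all $T$ and $i$ with $|N_T(i)|\le k$.

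\begin{lemma}\label{lem:nominee}
Let $\ell\ge2$. A $(k,h)$-hitting procedure in which every team loses at most $\ell-1$ matches extends, with at most $n-1$ further matches, to an $\ell$-elimination format that is CC and $\SNM{k}{\frac1{1+h}}$. If the distribution of the nominee is monotone, so is the format.
\end{lemma}

\begin{proof}
Let the \emph{reserve} $w$ be the nominee with probability $1/(1+h)$, and a uniformly random team otherwise. If there is an unbeaten team $y$, it plays all teams that it has not met, with $w$ last if $w$ is among them, and stops at its first loss. If $y$ exists and never loses, it wins. Otherwise $w$ wins.

Every opponent of $y$ has fewer than $\ell$ losses when they meet. If $w$ is named, then either it has suffered no further loss, or $w=y$ and it has one loss. So this is an $\ell$-elimination format. It names the Condorcet-winner if there is one, and $w$ otherwise.

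Let $T,T'$ be $S$-adjacent with $|S|\le k$. A Condorcet-winner outside $S$ in either tournament is one in both, and a Condorcet-winner of $T$ inside $S$ leaves nothing to gain. So assume that $T$ has none. If $T'$ has a Condorcet-winner $i\in S$, then $N_T(i)\subseteq S$, so $r_S(T)\ge h/(1+h)$ and the gain is at most $1/(1+h)$. If $T'$ has none, the contribution of the uniformly random team cancels, and the gain is again at most $1/(1+h)$.

For monotonicity, let $T$ arise from $T'$ by giving $i$ more wins. We may assume that $i$ is not a Condorcet-winner of $T$. If $T'$ has a Condorcet-winner, then $r_i(T')=0$. Otherwise neither tournament has one, and the claim follows from monotonicity of the nominee.
\end{proof}

A team can only play a limited number of matches safely. The idea of the next procedure is to let strong teams play often, and to promote a team to the next phase once it has used up its allowance. Few teams can be promoted, and we will see that a phase already does its job for the teams that are not.

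\begin{definition}[Phase]
Fix integers $q\ge2$ and $L\ge1$. A \emph{phase} on a non-empty set $V$ uses $\tau=2q^2|V|$ and $\eta=1/(q\sqrt{|V|})$. Initially every $j\in V$ is active and has rating $x_j=\sqrt{|V|}$. For $t=1,\dots,\tau$, as long as some team is active, do the following.
\begin{enumerate}
\item Draw active teams $u_t,v_t$ independently with probabilities $p_j=x_j^{-2}$. They play if they are distinct and have not met before.
\item Let $b_t=1$ if $v_t\in N(u_t)$, and $b_t=0$ otherwise. Add $\eta b_tx_{u_t}^2$ to $x_{u_t}$.
\item Every team that has now played $L$ matches in this phase is \emph{promoted} and becomes inactive.
\item If active teams remain, subtract from all their ratings the unique $\lambda_t\ge0$ that keeps the ratings positive and restores $\sum_{j\text{ active}}x_j^{-2}=1$.
\end{enumerate}
The \emph{candidate} of the phase is $v_t$ for a uniformly random $t\in[\tau]$. It is arbitrary if step $t$ did not occur.
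\end{definition}

\begin{lemma}\label{lem:phase}
A phase promotes at most $4q^2|V|/L$ teams. For every $i\in V$, its candidate lies in $N(i)$ with probability at least $\frac12\Pr[i\text{ is not promoted}]-\frac2q$.
\end{lemma}

\begin{proof}
At most $\tau$ matches are played, so at most $2\tau/L$ teams are promoted.

Let $\sigma$ be the number of steps at whose start $i$ is active. In the sums below, ratings and probabilities are taken at the start of step $t$. The rating of $i$ is positive at the start of step $\sigma$, so
\begin{equation}\label{eq:rating}
\sum_{t<\sigma}\lambda_t\le\sqrt{|V|}+\eta\sum_{t\le\sigma}\frac{b_t\mathbf 1[u_t=i]}{p_i}.
\end{equation}
Consider $\Phi=\sum_{j\text{ active}}1/x_j$. At the start of every step, $\Phi=\sum_j\sqrt{p_j}\le\sqrt{|V|}$. Part 2 of step $t$ lowers $\Phi$ by
\[
\frac{\eta b_t}{1+\eta b_tx_{u_t}}\ge\eta b_t-\eta^2x_{u_t}.
\]
Part 3 does not raise $\Phi$. Part 4 raises it by at most $\lambda_t$, because the derivative $\sum_j(x_j-\lambda)^{-2}$ is at most $1$ for $0\le\lambda\le\lambda_t$. Since $\Phi>0$ after part 2 of step $\sigma$,
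\[
\sum_{t\le\sigma}(\eta b_t-\eta^2x_{u_t})\le\sqrt{|V|}+\sum_{t<\sigma}\lambda_t.
\]
Combining this with~\eqref{eq:rating} and $2\sqrt{|V|}/\eta=\tau/q$ gives
\[
\sum_{t\le\sigma}\frac{b_t\mathbf 1[u_t=i]}{p_i}\ge\sum_{t\le\sigma}(b_t-\eta x_{u_t})-\frac\tau q.
\]
The event $t\le\sigma$ is determined before step $t$. Given the history up to then, the summand on the left has expectation $\Pr[v_t\in N(i)]$. Also $\E b_t\ge1/2$ by the symmetry between $u_t$ and $v_t$, and $\E[\eta x_{u_t}]=\eta\Phi\le1/q$. Therefore
\[
\E\sum_{t\le\sigma}\mathbf 1[v_t\in N(i)]\ge\frac{\E\sigma}2-\frac{2\tau}q.
\]
Divide by $\tau$, and note that $\sigma=\tau$ if $i$ is not promoted.
\end{proof}

\begin{definition}[\Promo]
Fix integers $m\ge1$ and $q\ge12m$, and let $L=\lfloor(\ell-1)/m\rfloor$. Send each team independently to one of $qk$ pods, uniformly at random. Each pod plays winner-stays, and $V_1$ is the set of pod winners. For $s=1,\dots,m$, run a phase on $V_s$ and let $V_{s+1}$ be the set of promoted teams. An empty phase promotes nobody and has an arbitrary candidate. The teams that are still unbeaten then play winner-stays. Nominate the candidate of a uniformly random phase, and finish as in Lemma~\ref{lem:nominee} with $h=\frac1{2m}-\frac3q$.
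\end{definition}

\begin{proposition}\label{prop:promo}
If $L^m>qk(4q^2)^m$, then \Promo{} is a CC $\ell$-elimination format that plays at most $2n+2mq^3k$ matches. It is $\SNM{k}{\alpha}$ with
\[
\alpha\le\min\Big\{\frac{2m}{2m+1}+\frac3q,\ 1-\frac1{4m+1}\Big\}.
\]
\end{proposition}

\begin{proof}
During the nomination procedure no team loses more than $mL\le\ell-1$ matches. By Lemma~\ref{lem:phase}, $|V_{m+1}|\le qk(4q^2/L)^m<1$, so $V_{m+1}$ is empty. If $|N(i)|\le k$, then with probability at least $1-1/q$ no team that beats $i$ shares its pod, and then $i\in V_1$. By Lemma~\ref{lem:phase} again,
\[
\Pr[z\in N(i)]\ge\frac1m\sum_{s=1}^m\Big(\frac{\Pr[i\in V_s\setminus V_{s+1}]}2-\frac2q\Big)=\frac{\Pr[i\in V_1]}{2m}-\frac2q\ge h.
\]
Lemma~\ref{lem:nominee} gives $\alpha=1/(1+h)$. Both bounds follow, since $h\ge1/(4m)$ and $1/(1+h)$ is $1$-Lipschitz for $h\ge0$. The winner-stays stages play fewer than $n$ matches in total, since each match gives some team its first loss. Each phase plays at most $2q^3k$ matches.
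\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Take $q=\lceil\max\{12m,3/\varepsilon\}\rceil$. If $\ell^m\ge Ck$ with $C$ large, then $L\ge\ell/(2m)$ and Proposition~\ref{prop:promo} applies.
\end{proof}

\section{Lower Bounds for All Elimination Formats}\label{sec:lower}

We arrange the teams in $m$ tiers of rapidly growing size. Higher tiers beat lower tiers, except for occasional upsets. The upsets use up the lives of the higher tiers before they can test many lower teams. So any tier might hide a team that beats everything above it, and this forces the format to give probability about $2(1-\alpha)$ to each tier. We then design the tiers so that a single coalition can capture all of this probability while starting with almost none. This gives $\alpha\ge2m(1-\alpha)$ up to a small error.

\begin{proposition}\label{prop:lower}
Let $q\ge3$ be odd, $m\ge1$, $D\in\{0,q^3\}$ and $K=2\ell q^{D+2}$. Suppose that $n\ge k\ge2q^{2D+1}K^{m-1}$. Every CC and $\SNM{k}{\alpha}$ $\ell$-elimination format satisfies
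\[
1-\alpha\le\frac1{2m}+\frac2q\quad\text{if }D=0,\qquad\quad 1-\alpha\le\frac1{2m+1}+\frac3q\quad\text{if }D=q^3.
\]
\end{proposition}

\paragraph{The construction.}
Each \emph{real} team $v$ has a tier $s\in[m]$, a \emph{claim} $x^v\in[q]^D$, a \emph{probe} $y^v\in[q]^D$ and a \emph{color} in $\mathbb Z_q$. Tier $s$, denoted $V_s$, contains $K^{s-1}$ teams for each combination of claim, probe and color. Tier $1$ is the highest. There are at most $k$ real teams. The remaining teams are dummies, which lose to all real teams and have fixed outcomes among themselves.

Each real team $v$ draws an independent, uniformly random \emph{secret} $c_v\in\mathbb Z_q$. Given the secrets and a string $I\in([q]\cup\{\bot\})^D$, define the tournament $T_I$ as follows.
\begin{itemize}
\item If $u$ is in a higher tier than $v$, then $v$ beats $u$ exactly when $u$ has color $c_v$.
\item Within a tier, say that $u$ \emph{catches} $v$ if $y^u_d=x^v_d\ne I_d$ for some $d\in[D]$. If exactly one of two teams catches the other, it wins. Otherwise colors decide: color $a$ beats $a+1,\dots,a+\frac{q-1}2$. Equal colors are resolved by a fixed order of the teams.
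\end{itemize}
For $I\in[q]^D$, call a real team \emph{accurate} if its claim differs from $I$ in fewer than $q^2$ coordinates. Probabilities below are over the secrets and the coins of the format.

\begin{lemma}\label{lem:tier}
For every $I\in[q]^D$ and $s\in[m]$, the winner on $T_I$ is an accurate team of tier $s$ with probability at least $2(1-\alpha-2/q)$.
\end{lemma}

\begin{proof}
Let $A$ be the set of teams in $V_s$ with claim $I$, so $|A|=q^{-D}|V_s|$. Say that a team of $V_s$ is \emph{tested} if it plays a team of a higher tier. We claim that the expected number of tested teams is at most $|A|/q$.

This is trivial for $s=1$. For $s\ge2$, the secret $c_v$ affects only the matches of $v$ against higher tiers. So $v$ wins the first such match with probability $1/q$, conditionally on everything before it. The higher tiers contain at most $2|V_s|/K$ teams, each of which loses at most $\ell$ matches. Hence the expected number of tested teams is at most $q\cdot2\ell|V_s|/K=|A|/q$.

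For $i\in A$, let $T^i$ arise from $T_I$ by making $i$ beat all teams of higher tiers, and let $S_i=N_{T^i}(i)$. This set contains only real teams, so $r_{S_i}(T^i)\ge1-\alpha$ by~\eqref{eq:basic}. With the same coins, the runs on $T_I$ and $T^i$ coincide unless $i$ is tested on $T_I$. Let $W$ be the winner on $T_I$, and choose $i\in A$ uniformly and independently. We obtain
\begin{equation}\label{eq:hidden}
\Pr[W\in S_i]\ge1-\alpha-1/q.
\end{equation}

Now fix the secrets and $W$. The probe and color of $i$ are independent and uniform. We bound the fraction of $i\in A$ with $W\in S_i$.
\begin{itemize}
\item If $W$ is a dummy or lies in a higher tier, the fraction is $0$.
\item If $W$ lies in a lower tier, it is $1/q$.
\item If $W\in V_s$, note that nobody catches a member of $A$. So $W\in S_i$ requires that the color of $W$ equals or beats that of $i$, and that $i$ does not catch $W$. The first condition bounds the fraction by $\frac{q+1}{2q}$. If $W$ is not accurate, the second bounds it by $(1-1/q)^{q^2}\le1/q$.
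\end{itemize}
Thus $\Pr[W\in S_i]\le\frac12\Pr[W\in V_s\text{ and }W\text{ is accurate}]+\frac1q$. Compare with~\eqref{eq:hidden}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:tier}, the winner on $T_I$ is accurate with probability at least $2m(1-\alpha-2/q)$. This is at most $1$, which settles the case $D=0$.

Let $D=q^3$. Choose $I\in[q]^D$ and $d\in[D]$ uniformly and independently. Let $I^-$ be $I$ with coordinate $d$ replaced by $\bot$, and let
\[
S=\{v\text{ real}: x^v_d=I_d\text{ or }y^v_d=I_d\}.
\]
Whether $u$ catches $v$ can differ between $I^-$ and $I$ only if $y^u_d=x^v_d=I_d$, and then $u,v\in S$. So $T_{I^-}$ and $T_I$ are $S$-adjacent, and $|S|\le k$.

Given $d$, the winner on $T_{I^-}$ is independent of $I_d$, so it lies in $S$ with probability at most $2/q$. Given $I$, the winner on $T_I$ is independent of $d$. If it is accurate, it lies in $S$ for at least a $1-1/q$ fraction of the coordinates $d$. Averaging the gain of $S$ gives
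\[
\alpha\ge2m(1-\alpha-2/q)-3/q.
\]
This rearranges to $(2m+1)(1-\alpha)\le1+(4m+3)/q$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Take an odd $q\ge\max\{3,3/\varepsilon\}$ and $D=q^3$. The hypothesis of Proposition~\ref{prop:lower} then has the form $k\ge C\ell^{m-1}$.
\end{proof}

\section{Analysis for the \Reserve{} Rule}\label{sec:reserve}

We turn to double elimination. Randomized Death Match~\cite{DingW} repeatedly draws a uniformly random pair of unbeaten teams and lets them play, until one unbeaten team remains. We nominate a team from a random moment of this process.

\begin{definition}[\Reserve]
Let $n\ge k\ge16$ and $Z=\sum_{j=5}^k\frac1{j-1}\le\ln k$. Draw $J$ with $\Pr[J=4]=\frac12$ and $\Pr[J=j]=\frac1{2Z(j-1)}$ for $5\le j\le k$. Run Randomized Death Match to its end, and let $A_j$ be the set of unbeaten teams at the time when there are $j$ of them. Nominate a uniformly random member of $A_J$. Finish as in Lemma~\ref{lem:nominee} with $h=\frac{\ln\ln k}{32e^6\ln k}$.
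\end{definition}

Fix a team $i$. For a set $A$ write $d(A)=|A\cap\delta^-(i)|$, and put $\Lambda_A=\sum_{j=5}^n\E[d(A_j)]/\binom j2$. The next lemma says that if the teams that beat $i$ are rare throughout the process, then $i$ has a fair chance of reaching the last four.

\begin{lemma}\label{lem:survive}
$\Pr[i\in A_4]\ge e^{-3\Lambda_A}$.
\end{lemma}

\begin{proof}
Call a pair \emph{forbidden} if it consists of $i$ and a team that beats $i$. Let $B_n\supset\dots\supset B_4$ be the process that always draws a uniformly random pair that is not forbidden. Define $\Lambda_B$ in the same way as $\Lambda_A$. Comparing the probabilities of each sequence of pairs in the two processes gives
\[
\Pr[i\in A_4]=\E\prod_{j=5}^n\Big(1-d(B_j)\big/\tbinom j2\Big)\ge e^{-\frac32\Lambda_B}.
\]
Here we used $d(B_j)/\binom j2\le\frac25$, the bound $1-x\ge e^{-3x/2}$ on $[0,\frac25]$, and Jensen's inequality.

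It remains to show $\Lambda_B\le2\Lambda_A$. We couple the processes. Take a bijection $A_j\to B_j$ that fixes $A_j\cap B_j$, draw a uniform pair in $A_j$, and use its image in $B_j$. If the image is forbidden, redraw it uniformly among the allowed pairs.

Without a redraw, the intersection loses at most one team. Indeed, if the two losers were distinct members of the intersection, the two pairs would be the same pair and would have the same loser. So $|B_j\setminus A_j|$ grows only at a redraw, and then by at most one. The expected number of redraws is $\Lambda_B$, whence $\E d(B_j)\le\E d(A_j)+\Lambda_B$. Since $\sum_{j\ge5}1/\binom j2=\frac12$, we get $\Lambda_B\le\Lambda_A+\Lambda_B/2$.
\end{proof}

\begin{proposition}\label{prop:reserve}
\Reserve{} is a CC and monotone double-elimination format that plays fewer than $2n$ matches. It is $\SNM{k}{\alpha}$ with $\alpha=1-\Omega(\ln\ln k/\ln k)$.
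\end{proposition}

\begin{proof}
The nomination procedure plays $n-1$ matches, and each team loses at most once. For fixed coins, turning losses of the nominee into wins does not change the run up to $A_J$. So the distribution of the nominee is monotone.

Let $|N(i)|\le k$, and let $\lambda$ be the part of the sum $\Lambda_A$ with $j\le k$. The other terms contribute at most $(k-1)\sum_{j>k}1/\binom j2\le2$. By Lemma~\ref{lem:survive},
\[
\Pr[z\in N(i)]\ge\frac{\Pr[i\in A_4]}8+\sum_{j=5}^k\frac{\E d(A_j)}{2Z(j-1)j}\ge\frac{e^{-3\lambda-6}}8+\frac\lambda{4\ln k}.
\]
If $\lambda\ge\frac14\ln\ln k$, the second term is at least $h$. Otherwise the first term is at least $(\ln k)^{-3/4}/(8e^6)\ge h$. Now apply Lemma~\ref{lem:nominee}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We start with the left inequality. If $k$ is bounded or $\ell<(\ln k)^{10}$, then $\ln\ell=O(\ln\ln k)$ and Proposition~\ref{prop:reserve} suffices. Otherwise take $m=\lceil2\ln k/\ln\ell\rceil\le\ln k$ and $q=12m$. For large $k$ we have $L\ge\ell/(2m)>4q^3\sqrt\ell$, and so $L^m>qk(4q^2)^m$. Proposition~\ref{prop:promo} gives $1-\alpha\ge1/(4m+1)=\Omega(\ln\ell/\ln k)$. This suffices because $\ln\ell\ge\ln\ln k$.

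For the right inequality, let $\ell\ge1$, take an odd $q\in[\ln k,\ln k+2]$, and set $D=0$, $K=2\ell q^2$ and $m=\lfloor\ln k/\ln K\rfloor$. If $m\ge1$, then $2qK^{m-1}\le K^m\le k$ and $2m\ge\ln k/\ln K$. Proposition~\ref{prop:lower} then gives $1-\alpha\le(\ln K+2)/\ln k$. For $m=0$ this bound is trivial. Finally, $\ln K+2=O(\ln\ell+\ln\ln k)$.
\end{proof}

\section{Analysis for the \Ambush{} Rule}\label{sec:single}

With one life per team, Lemma~\ref{lem:nominee} is unavailable, because a reserve can win only by beating someone. We instead mix several knockout schedules. If a coalition nearly always wins after fixing its matches, it must contain \emph{strong} members, which beat almost all of the best outside teams. In the honest tournament we find such a member by letting a good outside team play until it loses, and setting aside the team that beat it. In a bracket of teams found this way, either strong members advance or other colluders stop them. We give a schedule that crowns the coalition in each case.

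Fix a constant integer $R\ge1$ with $2(R+2)^2(1-\frac1{512})^R\le\frac18$. Let $H=\lceil\log_2n\rceil+H_0$, where $H_0$ is a sufficiently large absolute constant. A \emph{scale} is an integer $s$ with $0\le s<H$, and we put $\lambda_s=2^{-s}H^{-6}$.

Each team draws an independent uniform \emph{position} in $[0,1)$. The components below occupy disjoint intervals, laid out from the left. A component without teams has no winner, and its opponent advances without playing.
\begin{itemize}
\item A \emph{lane} is an interval whose teams play winner-stays in order of position.
\item A \emph{$J$-sweep} cuts an interval into $J$ lanes at $J-1$ independent uniform points. The lane winners then play winner-stays.
\item An \emph{$s$-ambush} is a lane of length $\lambda_s$ followed by a \emph{queue} of length $\lambda_s$. The lane winner, called the \emph{host}, plays the teams of the queue in order until it loses. The output is the team that beat it, or the host if nobody did. The \emph{remainder} is the part of the queue after the team that beat the host. It is empty if the host is unbeaten, and is the whole queue if there is no host.
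\item An \emph{$s$-unit} consists of an $s$-ambush and, for every scale $s'$ with $2^{s'}>2^s/H$, of $H^{10}$ \emph{guard lanes} of length $\lambda_{s'}$. Their winners are the \emph{guards}. The remainder of the ambush is played as a lane. The guards, followed by the winner of the remainder, play winner-stays to produce the \emph{defender}. The defender plays the output of the ambush. The length of the unit is a number $u_s$ with $2\lambda_s\le u_s\le H^62^{-s}$.
\item For $t\ge0$, an \emph{$(s,t)$-bracket} is a balanced binary bracket on the winners of $2^t$ $s$-units. An \emph{$(s,-1)$-bracket} produces only a defender, using a lane of length uniform in $[0,\lambda_s]$ as the remainder. The pair $(s,t)$ is \emph{permitted} if $\max\{1,2^t\}\,u_s\le\frac12$. Each $s$ has at most $2H$ permitted values of $t$.
\end{itemize}

\begin{definition}[\Ambush]
Play a schedule chosen uniformly from the following list, which has $H^{O(1)}$ entries.
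\begin{enumerate}
\item $\mathrm{Relay}(s_1,\dots,s_j)$, for $0\le j\le R$. Use lanes of lengths $\lambda_{s_1},\dots,\lambda_{s_j}$ and an $(R+2)$-sweep of the rest. The sweep winner, followed by the $j$ lane winners, plays winner-stays.
\item $\mathrm{Direct}(s)$. The output of one $s$-ambush plays the winner of a $4$-sweep of the remainder together with everything after it.
\item $\mathrm{Final}(s,t)$, for permitted $(s,t)$ with $t\ge0$. The winner of an $(s,t)$-bracket plays the winner of a $4$-sweep of the rest.
\item $\mathrm{Absorb}(s,t)$, for permitted $(s,t)$. Use an $(s,t)$-bracket, and play the rest as one lane. Its winner first plays the winner of a uniformly random guard lane of the first unit (of the bracket itself if $t=-1$). Whoever wins takes that guard's place, and the bracket is completed.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:ambush}
There is an absolute constant $C$ such that \Ambush{} satisfies $r_S(T')-r_S(T)\le1-H^{-C}$ for every $S\subseteq[n]$ and all $S$-adjacent $T,T'$.
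\end{proposition}

The proof is in Appendix~\ref{app:single}. We remove the dependence on $n$ as in~\cite{MSS}.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Send the teams independently and uniformly to $k^2$ pods, each of which plays winner-stays in a fixed order. Represent empty pods by dummies that lose to all real teams and have fixed outcomes among themselves. Run \Ambush{} on the $k^2$ representatives.

With probability at least $1-\binom k2/k^2\ge\frac12$, no two colluders share a pod. The representatives are then the same under $T$ and $T'$, and Proposition~\ref{prop:ambush} applies to them. The gain is therefore at most $1-H^{-C}/2$, where $H=O(\ln k)$.

Every match is between unbeaten teams, and the last unbeaten team wins, so the format is CC. For fixed coins, turning losses of the winner into wins changes no match that is played. So the format is monotone.
\end{proof}

\section{Conclusion and Future Directions}

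Eliminating teams is free against pairs and costly against large coalitions. A constant margin against $k$ colluders requires, and is achieved with, $k^{\Omega(1)}$ lives per team. Between consecutive thresholds $k^{1/m}$ and $k^{1/(m-1)}$, the optimal manipulability tends to $2m/(2m+1)$.

Three questions remain. The first is the exponent for single elimination: we do not know whether a second life helps by more than a constant factor. The second is the exact value for monotone formats when $\ell$ is polynomial in $k$. The third is the shape of the transition when $\ell$ is a constant multiple of $k^{1/m}$.

\appendix
\section{Missing Proofs from Section~\ref{sec:single}}\label{app:single}

We prove Proposition~\ref{prop:ambush}. Fix $S$ and $S$-adjacent $T,T'$. Teams outside $S$ are \emph{outsiders}. A quantity is \emph{noticeable} if it is at least $H^{-C}$ for an absolute constant $C$. There are $H^{O(1)}$ schedules, so it suffices to show that
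\begin{equation}\label{eq:goal}
\sum_{\text{schedules}}\Big(\Pr[S\text{ wins under }T]+\Pr[\text{an outsider wins under }T']\Big)
\end{equation}
is noticeable. Each of Steps 1 to 3 below either shows this or establishes a property that we then assume. Step 4 finishes the proof under these properties.

The \emph{scale} of a team $v$ is $s(v)=\lfloor\log_2|N_T(v)|\rfloor$, and $Y_s$ is the set of teams of scale $s$. Note that $N_T(v)=N_{T'}(v)$ for outsiders. We use three elementary facts.
\begin{enumerate}[(F1)]
\item In any tournament, $v$ wins a given lane with probability at most $1/|N(v)|$. Indeed, it must be the last member of $N(v)$ in the lane, and all members are equally likely to be that one.
\item A team wins its lane if no team that beats it lies in the lane. Under $T$, for $v\in Y_s$, a given interval of length $\lambda_s$ contains such a team with probability at most $2H^{-6}$.
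\item For $a>0$, fewer than $2a+1$ members of any set lose to fewer than $a$ members of that set. This follows by counting the matches among those members. In particular $|Y_s|<2^{s+2}$.
\end{enumerate}

Let $\mu_T(v)$ be the probability that $v$ wins, under $T$, a lane whose length is uniform in $[0,1]$. By (F1), $\mu_T(v)\le1/|N_T(v)|$. The next lemma holds for every tournament, and so also for $T'$.

\begin{lemma}\label{lem:sweep}
Condition on the positions of at most $J-2$ given teams, and fix an interval of length at least $\frac12$ that contains none of them. For every set $Q$ of teams, the winner of a $J$-sweep of this interval lies in $Q$ with probability at most $2J^2\mu_T(Q)$.
\end{lemma}

\begin{proof}
Let $g(x)$ be the unconditional probability that a lane of length $x$ has its winner in $Q$, so that $\mu_T(Q)=\int_0^1g$. If the interval has length $a\ge\frac12$, the length of each of its $J$ lanes has density
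\[
\frac{J-1}a\Big(1-\frac xa\Big)^{J-2}\le2J(1-x)^{J-2}\qquad\text{on }[0,a].
\]
Given its length $x$, the lane is an ordinary lane conditioned on the absence of the given teams, an event of probability at least $(1-x)^{J-2}$. So its winner lies in $Q$ with probability at most $\int_0^12Jg(x)\,dx$. Take a union bound over the $J$ lanes.
\end{proof}

\paragraph{Step 1: choosing the hosts.}
Put $\theta=H^{-3}$. Suppose first that $|Y_s\setminus S|<\theta2^s$ for all $s$. Then the outsiders have $\mu_T$-mass at most $H\theta$. By Lemma~\ref{lem:sweep}, $S$ wins the Relay with $j=0$ under $T$ with probability at least $\frac12$, and we are done.

So let $s_0$ be the least scale with $|Y_{s_0}\setminus S|\ge\theta2^{s_0}$, and put $Y=Y_{s_0}\setminus S$. Call a scale $s$ \emph{small} if $2^s\le2^{s_0}/H$.

Suppose that a small scale $s$ has $|Y_s\cap S|\ge\theta2^s$, and let $i\in Y_s\cap S$. The outsiders of scale below $s_0$ have $\mu_T$-mass at most $H\theta$. The other outsiders that beat $i$ have mass at most $2^{s+1}2^{-s_0}\le2/H$. Consider $\mathrm{Relay}(s)$ under $T$, given that $i$ lies in its lane of length $\lambda_s$. By (F2) and Lemma~\ref{lem:sweep}, with probability at least $\frac12$ team $i$ wins this lane and the sweep winner is not an outsider that beats $i$. In that case $S$ wins. These events are disjoint for different $i$, so $S$ wins with probability at least $\theta2^s\lambda_s/2$, which is noticeable. Hence we may assume that
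\begin{equation}\label{eq:small}
|Y_s|\le2\theta2^s\qquad\text{for every small scale }s.
\end{equation}

\paragraph{Step 2: the coalition has strong members.}
Add the uniform distribution on $Y$ to the restriction of $\mu_T$ to the outsiders. Divide by the total mass, which lies in $[1,2]$, and call the resulting distribution $\nu$. Then
\[
\nu(v)\le(H^3+1)2^{-s(v)}\le H^{10}\lambda_{s(v)}.
\]
Call $i\in S$ \emph{strong} if the outsiders that beat $i$ have $\nu$-mass at most $\frac1{512}$. For a strong team $i$,
\begin{equation}\label{eq:strong}
i\text{ beats at least half of }Y,\qquad\text{and}\qquad\mu_T\big(\delta^-(i,T)\setminus S\big)\le\tfrac1{256}.
\end{equation}

Suppose that the strong teams have $\mu_{T'}$-mass less than $1/H$. Draw $R$ independent samples from $\nu$, and let $F$ be the set of teams drawn. Let $Q_F$ be the set of members of $S$ that beat all of $F$. Then
\[
\E\,\mu_{T'}(Q_F)\le\frac1H+\Big(1-\frac1{512}\Big)^R.
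\]
List $F$ in a fixed order, and consider under $T'$ the Relay whose parameters are the scales of its members. Let $E_F$ be the event that each member of $F$ lies in its own lane. Let $G_F\subseteq E_F$ be the event that, in addition, they all win their lanes and the sweep winner is not in $Q_F$. On $G_F$ an outsider wins. By (F2) and Lemma~\ref{lem:sweep},
\[
\Pr[G_F\mid E_F]\ge1-2RH^{-6}-2(R+2)^2\mu_{T'}(Q_F).
\]
By the choice of $R$, the average of this bound over the random set $F$ is at least $\frac12$.

A particular set $F$ is drawn with probability at most
\[
R^R\prod_{v\in F}\nu(v)\le R^RH^{10R}\Pr[E_F].
\]
Hence $\sum_F\Pr[G_F]\ge\frac12R^{-R}H^{-10R}$. Within one schedule the events $G_F$ are disjoint, because $F$ is the set of winners of the $j$ lanes. So~\eqref{eq:goal} is noticeable.

We may therefore assume that the strong teams have $\mu_{T'}$-mass at least $1/H$. Group them by $\lfloor\log_2|N_{T'}(i)|\rfloor$ and apply (F1) to the heaviest group. This gives an integer $\sigma\ge0$ and a set $P$ of strong teams such that
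\begin{equation}\label{eq:P}
|P|\ge2^\sigma/H^2,\quad\text{and each }i\in P\text{ loses to fewer than }2^{\sigma+1}\text{ outsiders.}
\end{equation}
From now on all matches are played under $T$. Write $u=u_{s_0}$ and $\lambda=\lambda_{s_0}$.

\paragraph{Step 3: the coalition rarely wins a bracket.}
The purpose of the guards is to eliminate all teams outside a bracket without changing its result.

\begin{lemma}\label{lem:guards}
Assume~\eqref{eq:small}, and let $(s_0,t)$ be permitted. In $\mathrm{Absorb}(s_0,t)$, let $X$ be the winner of the lane outside the bracket. The probability that $X$ exists and no guard of the first unit beats it is at most $33H^{-2}$.
\end{lemma}

\begin{proof}
Here guard lanes are those of the first unit (of the bracket, if $t=-1$). For a team $x$, let $B_x$ be the event that no guard beats $x$. Let $M_x$ be one plus the number of teams of $\delta^-(x)$ outside the guard lanes. Given the teams in the guard lanes and their positions, the argument for (F1) shows that $X=x$ with probability at most $1/M_x$.

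Put $a=|N(x)|$. The variable $M_x-1$ is binomial with $a-1$ trials and success probability $p\ge\frac12$. So
\[
\E M_x^{-2}\le\E\frac2{M_x(M_x+1)}\le\frac2{a(a+1)p^2}\le\frac8{a^2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Pr[X=x\text{ and }B_x]\le3\cdot2^{-s(x)}\sqrt{\Pr[B_x]}.
\end{equation}

Call $x\in Y_s$ \emph{exceptional} if $s$ is small, or if $x$ loses to fewer than $\theta2^s$ teams of $Y_s$. If $s$ is not small, the unit has guard lanes of scale $s$, so $H^{10}\lambda_s\le u\le\frac12$ and $\theta2^s\ge1$. By~\eqref{eq:small} and (F3), every scale $s$ thus has at most $3\theta2^s$ exceptional teams. Together they contribute at most $9\theta H=9H^{-2}$ in~\eqref{eq:cs}.

Let $x\in Y_s$ not be exceptional, and let $Q=Y_s\cap\delta^-(x)$. The probability that no member of $Q$ lies in a guard lane of scale $s$ is at most $\exp(-\theta2^sH^{10}\lambda_s)=e^{-H}$. Otherwise, let $v$ be the first such member in a fixed order of $Q$, and condition on $v$ and its position. The earlier members of $Q$ are outside these lanes, and all other teams still have uniform positions. So by (F2), $v$ fails to become a guard with probability at most $2H^{-6}$. Thus $\Pr[B_x]\le e^{-H}+2H^{-6}\le4H^{-6}$. By (F3), these teams contribute at most $H\cdot4\cdot3\cdot2H^{-3}=24H^{-2}$ in~\eqref{eq:cs}.
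\end{proof}

Let $\beta_t$ be the probability that an $(s_0,t)$-bracket, played on its own, is won by a member of $S$. In $\mathrm{Absorb}(s_0,t)$, if $X$ does not exist or the chosen guard beats $X$, the bracket ends exactly as it would on its own. A unit has at most $H^{11}$ guard lanes. So $S$ wins this schedule with probability at least $(\beta_t-33H^{-2})H^{-11}$. Hence we may assume that
\begin{equation}\label{eq:beta}
\beta_t\le34H^{-2}\qquad\text{for every permitted }(s_0,t).
\end{equation}

\paragraph{Step 4: a strong member gets through.}
Call $(i,v)\in P\times Y$ \emph{good} if $i$ beats $v$. By~\eqref{eq:strong} and~\eqref{eq:P}, there are at least $2^{\sigma+s_0}/(2H^5)$ good pairs. Fix a good pair and an $s_0$-ambush. Condition on the event that $v$ lies in its lane and $i$ lies in its queue, which has probability $\lambda^2=2^{-2s_0}H^{-12}$. Consider two ways to fail.
\begin{enumerate}[(i)]
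\item A team other than $i$ that beats $v$ lies in the ambush. By (F2), this has probability at most $4H^{-6}$. If it does not happen, then $v$ is the host and $i$ is the output.
\item The winner of the $4$-sweep is an outsider that beats $i$. In $\mathrm{Direct}$ we mean here the sweep of the interval after the position of $i$. By Lemma~\ref{lem:sweep} and~\eqref{eq:strong}, this has probability at most $32/256=\frac18$.
\end{enumerate}

\textbf{Case 1: $u>2^{-\sigma}/H$.} Then $2^{\sigma-s_0}\ge H^{-7}$. Use $\mathrm{Direct}(s_0)$. With conditional probability at least $\frac12$, neither (i) nor (ii) occurs, and then $S$ wins. The resulting events are disjoint for different good pairs, since they specify the host and the output. So $S$ wins with probability at least
\[
\frac{2^{\sigma+s_0}}{2H^5}\cdot\frac{\lambda^2}2=\frac{2^{\sigma-s_0}}{4H^{17}},
\]
which is noticeable.

\textbf{Case 2: $u\le2^{-\sigma}/H$.} Let $t\ge0$ be largest with $2^tu\le2^{-\sigma}/H$. Then $(s_0,t')$ is permitted for all $-1\le t'\le t$, and $2^t\ge2^{s_0-\sigma}/(2H^7)$. Use $\mathrm{Final}(s_0,t)$, and condition as above for the ambush of one of its $2^t$ units. There are two more ways to fail.
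\begin{enumerate}[(i),start=3]
\item An outsider that beats $i$ lies in the bracket. By~\eqref{eq:P}, this has probability at most $2^{\sigma+1}2^tu\le2/H$.
\item One of the $t+1$ prospective opponents of $i$ in the bracket belongs to $S$. These are the defender formed from the guards of its unit and the part of the queue after $i$, and the winners of the sibling sub-brackets of heights $0,\dots,t-1$.
\end{enumerate}
To bound (iv), note that the part of the queue after $i$ has length uniform in $[0,\lambda]$. So the opponents are the winners of $(s_0,t')$-brackets for $t'=-1,\dots,t-1$. Given its intervals, each bracket is conditioned only on the absence of $i$ and $v$, an event of probability at least $\frac14$. By~\eqref{eq:beta}, (iv) has probability at most $4\sum_{t'}\beta_{t'}\le272/H$.

So with conditional probability at least $\frac12$, none of (i)--(iv) occurs. Then $i$ beats the host $v$ and wins the bracket, and $S$ wins the final. These events are disjoint for different choices of the good pair and the unit. So $S$ wins with probability at least
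\[
2^t\cdot\frac{2^{\sigma-s_0}}{4H^{17}}\ge\frac1{8H^{24}},
\]
which is noticeable. This proves Proposition~\ref{prop:ambush}. \qed

\end{document}
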